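\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\aff}{aff}

\title{On the Memory Needed to Preserve Every Downstream Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An embedding matrix is usually compressed before its downstream tasks are known.
We determine how much memory it takes to protect all linear classification tasks at once, with no assumption on margins or conditioning.
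We show that every $n\times d$ embedding with a large enough vocabulary can be stored in $b+o(1)$ bits per entry so that \emph{every} linear classifier changes at most a $2^{-b-1}$ fraction of its predictions.
As $b$ grows, the best possible guarantee is $(c_d+o(1))2^{-b}$, where $c_d=d/(2e\,(d!)^{1/d})$ increases to $1/2$.
The matching lower bound holds even if the error is averaged over tasks and the classifiers are retrained.
Our memory bound includes the codebook, which costs as much as $\tilde O(d/\eps)$ uncompressed words at error $\eps$, and we prove that this is optimal up to a logarithmic factor.
Finally, we show that worst-case guarantees have a computational price.
The average over any task distribution can be preserved in polynomial time with $\log_2(1/\eps)+O(1)$ bits per entry.
In contrast, under the Learning with Errors assumption, no polynomial-time method that preserves every linear classifier to error $d^{-\Omega(1)}$ can save even a constant fraction of the memory.
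\end{abstract}

\section{Introduction}
Embedding tables are large, and a single compressed table often serves many downstream models.
May, Zhang, Dao and R\'e \cite{may19} asked what decides the downstream performance of such a table.
They introduced the eigenspace overlap score, related it to regression loss averaged over random tasks, and bounded it for uniformly quantized matrices that are well conditioned.
They worked with an average over tasks because the available worst-case bounds were too loose.

Behind their study is a basic question: \emph{how much downstream performance can a given amount of memory guarantee?}
We study this question for classification, where two difficulties arise.
First, decisions are discontinuous, so an embedding with an almost perfect overlap score can lose a task completely.
Second, the known margin-free bounds come from VC theory and communication complexity \cite{haussler95,knr99,hu26}.
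They suggest a budget of order $d\log(1/\eps)$ bits per word, but they measure the length of an index into a codebook that depends on the data or on the tasks.
Stored as a table, such a codebook has exponentially many entries in $d$, far more than any vocabulary.

We measure quality by the \emph{flip rate}, the largest fraction of predictions that compression changes for any linear classifier, and we count every stored bit.
We prove three main results.

First, we find the sharp trade-off between memory and flip rate.
As $\eps\to0$, a flip rate of $\eps$ costs
\[
\log_2(c_d/\eps)+o(1)\ \text{ bits per entry},\qquad c_d:=\frac{d}{2e\,(d!)^{1/d}},
\]
uniformly in the dimension $d$, once the vocabulary and the input precision are large enough.
Averaging over tasks and retraining do not lower this minimax cost.

Second, we determine how large the vocabulary has to be.
All the data-dependent information that the decoder needs, beyond the cost above, fits in the space of $\tilde O(d/\eps)$ uncompressed words.
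Every method needs the space of $\Omega(d/\eps)$ such words.

Third, we show that the average case and the worst case differ in computation.
Convex programming comes within a constant number of bits per entry of the optimum for any given distribution of tasks.
Under a standard cryptographic assumption, an efficient method that guarantees flip rate $d^{-\Omega(1)}$ essentially cannot compress.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:law} presents the memory bounds, including an extension to ReLU networks.
Section~\ref{sec:computation} treats running time.
We discuss earlier work in Section~\ref{sec:related} and open problems in Section~\ref{sec:conclusion}.
The appendices contain the proofs.

\section{Background and Motivation}\label{sec:background}
We begin with our model of compression, then define the flip rate, and close with an example separating it from existing measures.

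\subsection{Embedding Compression}
An embedding is a matrix $X$ whose rows $x_1,\dots,x_n$ lie in $\cX:=\{0,\dots,2^p-1\}^d$.
Thus there are $n$ words, and each entry has $p$ bits.
Any fixed-point or floating-point matrix has this form after an affine change of coordinates, which does not affect the flip rate defined below.
A \emph{$B$-bit compression method} consists of an encoder $\cX^n\to\{0,1\}^B$ and a decoder $\{0,1\}^B\to\RR^{n\times d}$, both fixed before $X$ is seen.
Centroids \cite{andrews16} and learned dictionaries \cite{shu18} therefore count toward $B$.
The decoded matrix is $\tX$, with rows $\tx_i$.

We write $\log$ for $\log_2$ and $h$ for the binary entropy function.
The letter $C$ denotes a sufficiently large absolute constant.

\subsection{Measures of Compression Quality}
For full-rank $X,\tX\in\RR^{n\times d}$ with left singular vectors $U,\tilde U$, the eigenspace overlap score \cite{may19} is $\mathcal{E}(X,\tX)=\|U^T\tilde U\|_F^2/d$.
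The PIP loss \cite{yin18} and the spectral approximation error \cite{zhang19} compare the Gram matrices $XX^T$ and $\tX\tX^T$.
We compare decisions instead.

\begin{definition}
For a class $\cF$ of functions $\RR^d\to\{0,1\}$, the flip rate is
\[
\Phi_\cF(X,\tX):=\max_{f\in\cF}\ \frac1n\,\#\{i: f(x_i)\ne f(\tx_i)\}.
\]
We let $B_\cF(n,d,p,\eps)$ be the least $B$ for which some $B$-bit method attains $\Phi_\cF\le\eps$ on every $X\in\cX^n$.
We omit the subscript when $\cF$ is the class of all halfspaces $x\mapsto\one[w^Tx\ge\theta]$.
\end{definition}

The flip rate equals the largest increase in classification error over all classifiers and all label vectors; the labels $y_i=f(x_i)$ attain it.
It also controls trained models.
In the fixed design setting with independent noisy labels, the usual VC bound shows that empirical risk minimization on $\tX$ has expected error within $\Phi+O(\sqrt{d/n})$ of the best halfspace on $X$.
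Moreover, integrating over thresholds gives $\frac1n\sum_i|\sigma(w^Tx_i)-\sigma(w^T\tx_i)|\le\Phi$ for every monotone $\sigma\colon\RR\to[0,1]$.
So the probabilities predicted by logistic regression are preserved however large $\|w\|$ is.

\subsection{A Motivating Example}
Give one word to each $\xi\in\{\pm1\}^d$, with vector $d^{-1/2}(1-\gamma+\gamma\xi_1,\xi_2,\dots,\xi_d)$, where $0<\gamma\le2^{-b-1}$.
The columns are orthogonal and the condition number is at most $\sqrt2$.
Round each entry to the nearest of $2^b$ equally spaced levels spanning $[-d^{-1/2},d^{-1/2}]$.
This makes the first column constant and changes nothing else.
Hence $1-\mathcal E\le2\gamma^2/d$, and the Gram matrices converge to each other as $\gamma\to0$.
Yet the label $\xi_1$ is linearly separable on $X$, and every classifier on $\tX$ has error $1/2$ on it.

Decisions with small margins also occur in practice.
Imran et al.\ \cite{imran27}, from whom we borrow the term flip rate, report binary codes that retain $97\%$ of benchmark performance while reversing $30\%$ of certain fine-grained retrieval decisions.

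\section{The Trade-Off Between Memory and Flip Rate}\label{sec:law}
Section~\ref{sec:upper} gives our compression guarantee, and Section~\ref{sec:lower} shows that both of its terms are needed.
Section~\ref{sec:nets} considers other downstream models.

\subsection{A Guarantee for Every Embedding and Every Classifier}\label{sec:upper}
The constant $c_d$ increases from $c_1=1/(2e)$ to the limit $1/2$.

\begin{theorem}\label{thm:upper}
For all $n,d,p\ge1$ and $\eps,\delta\in(0,1/2]$,
\[
B(n,d,p,\eps)\ \le\ nd\left(\log\min\Big\{\frac1{2\eps},\,1+\frac{c_d}{\eps}\Big\}+\delta\right)
+pd\cdot\frac{Cd}{\eps\delta^3}\log\frac{pd}{\eps\delta}.
\]
The rows of the decoded matrix can be taken in $\cX$.
\end{theorem}

The last term does not depend on $n$.
Setting $\eps=2^{-b-1}$, we see that $b+o(1)$ bits per entry suffice as soon as $n\gg(pd/\eps)\log(pd/\eps)$.

The proof, in Appendix~\ref{app:upper}, has three parts.
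For any weighted list of halfspaces, we first find a prior on $\cX$ that puts enough mass near \emph{every} point.
An Euler characteristic computation gives the constant $c_d$.
Next, a few uncompressed words let the decoder sort all halfspaces into $2^{\tilde O(d)}$ groups, each of which is unanimous outside a set containing few words.
Finally, we round the words one at a time, and raise the weights of the groups that have suffered flips.
The decoder needs these weights to know the prior, but it cannot see the flips.
We therefore update the weights only at $\tilde O(d/\eps)$ randomly chosen words, which are revealed exactly.
The total weight acts as a Lagrange multiplier, so one potential function controls both the memory and the flips with no loss in the constant.

\subsection{Matching Lower Bounds}\label{sec:lower}
Our first lower bound applies to a much easier problem.
The tasks come from a known distribution, only the average error matters, and predictions can be computed from the stored bits in any way.

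\begin{theorem}\label{thm:lower}
Let $1\le r\le d$, $\eps\in(0,1/2]$ and $p\ge13r\log(r/\eps)$.
There are a distribution $\mu$ on $\cX$ and a distribution $\nu$ on at most $8d\eps^{-3/2}$ halfspaces with the following property.
Let the rows of $X$ be independent samples from $\mu$.
If predictions $\hat y_{i,f}$ computed from a $B$-bit encoding of $X$ satisfy $\frac1n\sum_i\Pr_{X,\,f\sim\nu}[\hat y_{i,f}\ne f(x_i)]\le\eps$, then
\[
B\ \ge\ nd\left(\log\frac{c_r}{\eps}-C\sqrt\eps\log\frac1\eps\right).
\]
Suppose instead that for each task a classifier from a fixed class of VC dimension $v$ is retrained on the decoded embedding, using the true labels.
Then the bound decreases by at most $8vd\eps^{-3/2}\log(n+1)$.
\end{theorem}

Taking $r=d$ and combining the two theorems gives our main formula:
\begin{equation}\label{eq:law}
\lim_{n\to\infty}\frac{B(n,d,p,\eps)}{nd}=\log\frac{c_d}{\eps}+O\Big(\sqrt\eps\log\frac1\eps\Big)
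\qquad\text{for }p\ge13d\log(d/\eps).
\end{equation}
The limit exists because $B$ is subadditive in $n$.
Since $c_r=\frac12-O(\frac{\log 2r}{r})$, the constant $1/2$ is also approached at precisions $p$ that do not grow with $d$.

The second term of Theorem~\ref{thm:upper} is optimal for fixed $\delta$, up to its logarithmic factor.

\begin{theorem}\label{thm:overhead}
If $\eps\le1/32$, $p\ge C\log(1/\eps)$ and $n\ge d/\eps$, then $B(n,d,p,\eps)\ge pd\cdot\frac{d}{C\eps}$.
\end{theorem}

In particular, a vocabulary of $d/\eps$ words can be compressed only by a constant factor in the worst case, however large $p$ is.
Both lower bounds are proved in Appendix~\ref{app:lower}.

\subsection{Other Downstream Models}\label{sec:nets}
Our coding argument applies to any class $\cF$.
Its \emph{dual VC dimension} $d^*$ is the largest number of functions in $\cF$ that jointly take all $2^{d^*}$ patterns on $\cX$.
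This parameter is known to govern the number of bits per input \cite{knr99,hu26}.
Part (a) below gives a version that includes the codebook.

\begin{theorem}\label{thm:general}
Let $\eps,\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $\cF$ has $N$ distinct restrictions to $\cX$ and $d^*\ge1$, then
\[
nd^*(1-h(\eps))\le B_\cF(n,d,p,\eps)\le nd^*\Big(\log\frac1\eps+\delta\Big)+\frac{Cpd}{\eps\delta^3}\log\frac{N}{\eps\delta}.
\]
\item[(b)] If $\cF$ consists of all ReLU networks with $L-1\ge1$ hidden layers of width $W\ge2$ and a thresholded output, then
\[
(1-h(\eps))\min\{p,(L-1)\lfloor\log W\rfloor\}\le\lim_{n\to\infty}\frac{B_\cF(n,d,p,\eps)}{nd}\le\min\Big\{p,\ L\log\frac{2LW}{\eps}\Big\}.
\]
\end{enumerate}
\end{theorem}

For $\eps\le1/4$ and $W\ge L/\eps$, the required precision is thus $\Theta(\min\{p,L\log W\})$ bits per entry.
The proof is in Appendix~\ref{app:general}.

\section{The Computational Cost of Worst-Case Guarantees}\label{sec:computation}
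The method behind Theorem~\ref{thm:upper} is not efficient.
We now show that efficiency is easy to obtain for an average over tasks, and cryptographically hard to obtain for all tasks.
The proofs are in Appendix~\ref{app:computation}.

\subsection{Average-Case Guarantees in Polynomial Time}
The following statement is the classical leave-one-out argument for sample compression \cite{lw86}, with the roles of examples and classifiers exchanged.

\begin{proposition}\label{prop:efficient}
Let $\eps\in(0,1/2]$, and let $\nu$ be any distribution on halfspaces with integer coefficients.
Given a shared dictionary of $\lfloor d/\eps\rfloor$ samples from $\nu$, each $x\in\cX$ can be encoded in $\lceil d\log(2e/\eps)\rceil$ bits and decoded to $\tx\in\mathbb Q^d$, both in polynomial time, so that $\Pr[f(\tx)\ne f(x)]\le\eps$.
The probability is over the dictionary and an independent $f\sim\nu$.
\end{proposition}

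For large $d$ and small $\eps$, this exceeds the optimum \eqref{eq:law} by about $\log(4e)\approx3.44$ bits per entry.

\subsection{Hardness of Preserving Every Classifier}
We use the Learning with Errors (LWE) assumption \cite{regev09} with short secrets \cite{acps09} and a power-of-two modulus \cite{blprs13}.
Let $\chi$ be the discrete Gaussian of parameter $2\sqrt k$, truncated to $[-k,k]$; we will only use this bound on its support.
The assumption with dimension $k$ and modulus $q$ concerns polynomially many pairs
\[
(a_i,\ a_i^Ts+e_i\bmod q),\qquad a_i\text{ uniform in }\mathbb Z_q^k,\quad s\sim\chi^k,\quad e_i\sim\chi.
\]
It says that polynomial-size circuits distinguish these pairs from uniform ones only with advantage $o(1)$.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1]$, let $d\to\infty$, and let $n$ and $p$ be polynomially bounded in $d$.
Assume LWE with dimension $\lfloor d^{\gamma/4}\rfloor$ and modulus $2^p$.
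Suppose that a randomized polynomial-time $B$-bit method attains $\Phi(X,\tX)\le d^{-\gamma}$ with probability $1-o(1)$ on every $X\in\cX^n$.
Then $B\ge(1-o(1))\,ndp$.
\end{theorem}

For example, take $n=d^3$, $\gamma=1/100$ and $p=\lceil\log d\rceil$, so that the modulus is polynomial.
By Theorem~\ref{thm:upper}, every embedding can be compressed by a factor of $100-o(1)$.
An efficient method can only guarantee a factor of $1+o(1)$.

The reason is that LWE samples lie close to a few hidden parallel hyperplanes.
A method with a small flip rate must move most words almost parallel to these hyperplanes.
It cannot find their direction, so it cannot move the words.
This gives a computational justification for the average-case viewpoint of \cite{may19}.

\section{Related Work}\label{sec:related}
Optimal rates are known for preserving inner products \cite{alon17,op24}.
Such guarantees protect the decisions that have a margin; see for instance \cite[Proposition 8]{bangachev26}.
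Dubois et al.\ \cite{dubois21} characterize the rate needed for all tasks that are invariant under a given set of transformations.

The closest work is on margin-free guarantees.
For a known task distribution, Haussler's packing bound \cite{haussler95} gives a table of at most $e(d+1)(2e/\eps)^d$ representatives.
Kremer, Nisan and Ron \cite{knr99} characterize one-way communication under product distributions by a VC dimension.
Reweighting in order to pass from an average range to every range goes back to Chazelle and Welzl \cite{cw89}.
Hu et al.\ \cite{hu26} study universal features, which must serve each task separately under one fixed input distribution, and relate their length to the dual VC dimension.
We therefore do not claim the order of magnitude $d\log(1/\eps)$ as new.
To our knowledge, the sharp constant in \eqref{eq:law}, the $\tilde\Theta(d/\eps)$ cost of the codebook, and Theorem~\ref{thm:hard} are new.

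Our proofs borrow several ideas.
The prior in Lemma~\ref{lem:prior} is a diversity-maximizing distribution from the theory of magnitude \cite{leinster13,lm17}.
Identity \eqref{eq:magnitude} computes the magnitude of the Varchenko matrix \cite{varchenko93} of a generic arrangement.
Face expansions of this kind appear in \cite{kl26,mobius26}, and continuous analogues appear in \cite{lm17,meckes22}.
We prove the case that we need.
Brackets for halfspaces were constructed by Braverman et al.\ \cite{bkms21}.
Ours must be recoverable from few rows, and they use barycentric spanners \cite{ak08}.
Updating weights on a random subset of rounds is the idea of label-efficient prediction \cite{cls05}.
Random coding and the Lagrangian converse are standard in rate-distortion theory \cite{berger71}.
The hidden hyperplanes of LWE also underlie hardness results for agnostic learning \cite{tiegel23,dkr23}.

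\section{Conclusion and Future Work}\label{sec:conclusion}
With $b$ bits per entry, the best flip rate that can be guaranteed for all embeddings is asymptotically $c_d2^{-b}$.
In the minimax sense, protecting every task takes no more memory than protecting an average task, but it is computationally hard.

Several questions remain open.
Our two bounds on the rate meet only as $\eps\to0$.
The hardness result concerns inverse-polynomial flip rates, and it does not cover constant $\eps$ or guarantees that hold only after retraining.
Finally, like the theory in \cite{may19}, our results treat models that read one embedding at a time.
It would be valuable to extend them to models that read whole sentences.

\begin{thebibliography}{99}\small
\bibitem{alon17} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS}, 2017.
\bibitem{andrews16} M.~Andrews. Compressing word embeddings. \emph{ICONIP}, 2016.
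\bibitem{acps09} B.~Applebaum, D.~Cash, C.~Peikert, and A.~Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.
\bibitem{ak08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{bangachev26} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
\bibitem{berger71} T.~Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{blprs13} Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev, and D.~Stehl\'e. Classical hardness of learning with errors. \emph{STOC}, 2013.
\bibitem{bkms21} M.~Braverman, G.~Kol, S.~Moran, and R.~Saxena. Near optimal distributed learning of halfspaces for two parties. \emph{COLT}, 2021.
\bibitem{cls05} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Trans. Inf. Theory}, 2005.
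\bibitem{cw89} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 1989.
\bibitem{dkr23} I.~Diakonikolas, D.~Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.
\bibitem{dubois21} Y.~Dubois, B.~Bloem-Reddy, K.~Ullrich, and C.~Maddison. Lossy compression for lossless prediction. \emph{NeurIPS}, 2021.
\bibitem{haussler95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{hu26} L.~Hu, A.~Jayant, P.~Li, P.~Okoroafor, and A.~Shetty. Communication complexity of universal features. arXiv:2610.27402.
\bibitem{imran27} M.~Imran, T.~Rasheed, and C.~G\'omez-Rodr\'iguez. Small vectors, lost meaning: Why embedding compression reverses fine-grained decisions that benchmarks miss. arXiv:2612.43014.
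\bibitem{kl26} J.~Koizumi and Y.~Liu. Magnitude homology of real hyperplane arrangements. arXiv:2604.03718.
\bibitem{knr99} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
\bibitem{leinster13} T.~Leinster. The magnitude of metric spaces. \emph{Doc. Math.}, 2013.
\bibitem{lm17} T.~Leinster and M.~Meckes. The magnitude of a metric space: from category theory to geometric measure theory. In \emph{Measure Theory in Non-Smooth Spaces}, De Gruyter, 2017.
\bibitem{lw86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.
\bibitem{may19} A.~May, J.~Zhang, T.~Dao, and C.~R\'e. On the downstream performance of compressed word embeddings. \emph{NeurIPS}, 2019.
\bibitem{meckes22} M.~Meckes. Magnitude and Holmes--Thompson intrinsic volumes of convex bodies. arXiv:2206.02600.
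\bibitem{mobius26} \emph{M\"obius traces and region orders}. arXiv:2612.43465.
\bibitem{op24} O.~Ordentlich and Y.~Polyanskiy. Optimal quantization for matrix multiplication. Preprint, 2024.
\bibitem{regev09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 2009.
\bibitem{shu18} R.~Shu and H.~Nakayama. Compressing word embeddings via deep compositional code learning. \emph{ICLR}, 2018.
\bibitem{tiegel23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem{varchenko93} A.~Varchenko. Bilinear form of real configuration of hyperplanes. \emph{Adv. Math.}, 1993.
\bibitem{yin18} Z.~Yin and Y.~Shen. On the dimensionality of word embedding. \emph{NeurIPS}, 2018.
\bibitem{zhang19} J.~Zhang, A.~May, T.~Dao, and C.~R\'e. Low-precision random Fourier features for memory-constrained kernel approximation. \emph{AISTATS}, 2019.
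\end{thebibliography}

\appendix
\section{Background}\label{app:background}
We collect the standard facts that we use.

\paragraph{Pattern counts.}
A class of dual VC dimension $d^*$ produces at most $\sum_{j\le d^*}\binom mj$ patterns with any $m$ of its functions (Sauer's lemma).
For halfspaces in $\RR^d$ we have $d^*\le d$.
For $0<t\le1$,
\begin{equation}\label{eq:sauer}
\sum_{j\le d^*}\binom mj\le t^{-d^*}(1+t)^m.
\end{equation}

\paragraph{Euler's relation.}
The \emph{faces} of an arrangement of $N$ hyperplanes are the nonempty sets of points that share a sign vector in $\{-,0,+\}^N$.
Faces of full dimension are \emph{chambers}.
If a nonempty, relatively open, convex polyhedron $P$ is a union of faces, then
\begin{equation}\label{eq:euler}
\sum_{F\subseteq P}(-1)^{\dim P-\dim F}=1.
\end{equation}

\paragraph{Change of measure.}
We measure KL divergence in nats.
For distributions $\mathbb P,\mathbb Q$ and an event $G$, the data processing inequality gives
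\begin{equation}\label{eq:dpi}
\mathbb P(G)\ln\frac1{\mathbb Q(G)}\le\KL(\mathbb P\|\mathbb Q)+\ln2.
\end{equation}

\paragraph{The constants $c_d$.}
The number $2ec_d=(d^d/d!)^{1/d}$ is the geometric mean of $1$ and the numbers $(1+1/j)^j$ for $1\le j<d$.
This sequence increases to $e$, so $c_d$ increases to $1/2$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{A Prior That Is Close to Every Point}

\begin{definition}\label{def:rate}
A class $\cF$ has \emph{rate $R$ at level $\eps$} if the following holds.
For all $f_1,\dots,f_N\in\cF$, all weights $\lambda_1,\dots,\lambda_N\ge0$, and every nonempty $A\subseteq\cX$, there is a distribution $Q$ on $A$ with
\[
\EE_{y\sim Q}\exp\Big(-\sum_k\lambda_k\big(\one[f_k(x)\ne f_k(y)]-\eps\big)\Big)\ge e^{-R}\qquad\text{for every }x\in A.
\]
\end{definition}

Fix such functions and weights, and put
\[
s:=\sum_k\lambda_k,\qquad q_k:=e^{-\lambda_k},\qquad K(x,y):=\prod_{k:\,f_k(x)\ne f_k(y)}q_k.
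\]
Let the random set $J$ contain each index $k$ independently with probability $1-q_k$.
Then
\begin{equation}\label{eq:kernel}
K(x,y)=\Pr[f_k(x)=f_k(y)\text{ for all }k\in J],
\end{equation}
so $K$ is positive semidefinite.
If $Q$ minimizes $Q^TKQ$ among distributions on $A$, then first-order optimality gives $(KQ)(x)\ge Q^TKQ$ for all $x\in A$.
To verify Definition~\ref{def:rate}, it therefore suffices to show that
\begin{equation}\label{eq:energy}
Q^TKQ\ge e^{-R-s\eps}\qquad\text{for every distribution $Q$ on }\cX.
\end{equation}

\begin{lemma}\label{lem:prior}
For $\eps\in(0,1/2]$, halfspaces have rate $R_d(\eps):=d\ln\min\{\frac1{2\eps},1+\frac{c_d}\eps\}$ at level $\eps$.
\end{lemma}

\begin{proof}
Since $\cX$ is finite, we can move the $N$ bounding hyperplanes, without changing any $f_k$ on $\cX$, so that they avoid $\cX$ and are in general position.
That is, any $j\le d$ of them meet in a flat of dimension $d-j$, and no $d+1$ of them meet.
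We regard $K$ as a matrix indexed by chambers, and $Q$ as a distribution on chambers.

For a face $F$, let $F_k$ be its $k$th sign and let $I(F):=\{k:F_k=0\}$.
By general position, $\dim F=d-|I(F)|$, and each of the $2^{|I(F)|}$ ways to replace the zeros by signs gives a chamber.
Let $\one_F$ be the indicator vector of these chambers, and define
\[
\omega:=\sum_F\Big(\prod_{k\in I(F)}\frac{-q_k}{1+q_k}\Big)\one_F.
\]

We first show that $K\omega$ is the all-ones vector.
For a chamber $x$ with signs $x_k$,
\[
(K\one_F)(x)=\prod_{k\in I(F)}(1+q_k)\prod_{k\notin I(F),\,F_k\ne x_k}q_k.
\]
It follows that
\[
(K\omega)(x)=\sum_F(-1)^{|I(F)|}\prod_{k:\,F_k\ne x_k}q_k
=\EE_J\sum_{F:\ F_k=x_k\ \forall k\in J}(-1)^{d-\dim F}=1.
\]
The last step applies \eqref{eq:euler} to the open cell containing $x$ that is cut out by the hyperplanes in $J$.

Consequently $\omega^TK\omega$ is the sum of the entries of $\omega$.
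Put $\tau_k:=\frac{1-q_k}{1+q_k}=\tanh(\lambda_k/2)$, so that $\frac{-2q_k}{1+q_k}=\tau_k-1$.
Then
\begin{equation}\label{eq:magnitude}
\omega^TK\omega=\sum_F\prod_{k\in I(F)}(\tau_k-1)
=\sum_{S}\prod_{k\in S}\tau_k\sum_{F:\,I(F)\supseteq S}(-1)^{|I(F)|-|S|}
=\sum_{|S|\le d}\ \prod_{k\in S}\tau_k.
\end{equation}
Here we applied \eqref{eq:euler} to the intersection of the hyperplanes in $S$, which is empty when $|S|>d$.
Since $\tau_k\le\lambda_k/2$, the right side is at most $M(s):=\sum_{j=0}^d(s/2)^j/j!$.
By Cauchy--Schwarz,
\[
1=(Q^TK\omega)^2\le(Q^TKQ)(\omega^TK\omega)\le(Q^TKQ)\,M(s).
\]

It remains to show that $M(s)e^{-s\eps}\le e^{R_d(\eps)}$.
Because $2\eps\le1$, we have $M(s)\le(2\eps)^{-d}\sum_j(s\eps)^j/j!\le(2\eps)^{-d}e^{s\eps}$.
Also, for $j\ge1$, the maximum of $e^{-s\eps}(s/2)^j/j!$ over $s$ is $(c_j/\eps)^j$.
Hence $M(s)e^{-s\eps}\le\sum_{j=0}^d(c_d/\eps)^j\le(1+c_d/\eps)^d$.
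This proves \eqref{eq:energy}.
\end{proof}

\subsection{Brackets from a Few Uncompressed Words}
A \emph{bracket system} of size $N$ for $\cF$ is a list of $N$ pairs $(f_k,U_k)$, with $f_k\in\cF$ and $U_k\subseteq\cX$, such that each $f\in\cF$ agrees with some $f_k$ on $\cX\setminus U_k$.
It is \emph{$\beta$-fine for $X$} if $\#\{i:x_i\in U_k\}\le\beta n$ for every $k$.

\begin{lemma}\label{lem:brackets}
Let $\beta\in(0,1/2]$ and $m=\lceil C(d/\beta)\ln(pd/\beta)\rceil$.
To each $Z\in\cX^m$ one can associate a bracket system for halfspaces with $\ln N=O(d\ln(pd/\beta))$.
For every $X$, the system associated to some $m$-tuple of rows of $X$ is $\beta$-fine for $X$.
\end{lemma}

\begin{proof}
Write $D=d+1$ and $\bar x=(x,1)\in\RR^D$.
Given a halfspace $f$, consider the linear forms $\ell$ such that, for $x\in\cX$, we have $\ell(\bar x)\ge1$ if $f(x)=1$ and $\ell(\bar x)\le-1$ otherwise.
They form a nonempty polyhedron that contains no line, so it has a vertex.
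By Cramer's rule, this vertex satisfies
\[
1\le|\ell(\bar x)|\le\Gamma:=D\cdot D!\cdot2^{pD}\qquad\text{for all }x\in\cX.
\]
Let $\gamma=1/(3D)$, and let $V$ be the set of numbers $\pm(1+\gamma)^j$, $j\ge0$, of absolute value at most $\Gamma$.
Then $|V|=O(D^2(p+\ln D))$.

A \emph{sketch} consists of points $z_1,\dots,z_r\in\cX$ with $\bar z_1,\dots,\bar z_r$ linearly independent, together with values $v_1,\dots,v_r\in V$.
A form $\ell$ \emph{fits} the sketch if $1\le\ell(\bar z_j)/v_j\le1+\gamma$ for all $j$.
A point $y\in\cX$ is \emph{certain} if
\[
\bar y=\sum_j\alpha_j\bar z_j\quad\text{with}\quad\Big|\sum_j\alpha_jv_j\Big|>\gamma\sum_j|\alpha_jv_j|.
\]
Let $U$ be the set of all other points of $\cX$.
Every fitting form satisfies $|\ell(\bar y)-\sum_j\alpha_jv_j|\le\gamma\sum_j|\alpha_jv_j|$, so all fitting forms have the same sign at each certain point.

The system associated to $Z$ uses the sketches that have their points in $Z$, are fitted by some form, and make every point of $Z$ certain.
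Each contributes the halfspace of one fitting form, together with its set $U$.
There are at most $D(m|V|)^D$ such sketches, which gives the bound on $N$.

We check that every halfspace is covered.
Let $\ell$ be its form from the first paragraph.
Among the vectors $\bar z/\ell(\bar z)$ with $z\in Z$, choose a basis of their span that has maximum volume.
Let $z_1,\dots,z_r$ be the corresponding points, and choose the $v_j$ so that $\ell$ fits.
By Cramer's rule and maximality, each $y\in Z$ satisfies $\bar y=\sum_j\alpha_j\bar z_j$ with $|\alpha_j\ell(\bar z_j)|\le|\ell(\bar y)|$.
Thus $\gamma\sum_j|\alpha_jv_j|\le\frac13|\ell(\bar y)|$, and therefore $|\sum_j\alpha_jv_j|\ge\frac23|\ell(\bar y)|$.
So every $y\in Z$ is certain, and this sketch belongs to the system.

Finally, let $Z$ consist of independent uniformly chosen rows of $X$.
Fix at most $D$ positions in $Z$ and a value in $V$ for each, and condition on the points in these positions.
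If they form a sketch whose set $U$ contains more than $\beta n$ rows, then the other points of $Z$ all avoid $U$ with probability at most $e^{-\beta(m-D)}$.
By a union bound, the system fails to be $\beta$-fine with probability at most $D(m|V|)^De^{-\beta(m-D)}<1$.
\end{proof}

\subsection{Coding with Occasional Exact Words}

\begin{lemma}\label{lem:coding}
Suppose that $\cF$ has rate $R$ at level $\eps\in(0,1/2]$.
Fix a bracket system of size $N$ and a number $\delta\in(0,1/10]$.
There is a set $\mathcal Y\subseteq\cX^n$ with
\[
\ln|\mathcal Y|\le n(R+7\delta)+O\Big(\frac{\ln|\cX|}{\eps\delta^3}\ln\frac{N(1+R)}{\eps\delta}\Big)
\]
such that, whenever the system is $\delta^3\eps$-fine for $X$, some $Y\in\mathcal Y$ has $\Phi_\cF(X,Y)\le(1+4\delta)\eps$.
\end{lemma}

\begin{proof}
Set
\[
\eta=\frac{\delta^2}4,\qquad\zeta=\frac{\delta}{1+R},\qquad t=\frac{C}{\eps\delta}\ln\frac{N(1+R)}{\eps\delta},\qquad T=\frac t\eta.
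\]
If $n\le T$, take $\mathcal Y=\cX^n$.
Otherwise define
\[
g_k(x,y):=\one[f_k(x)\ne f_k(y)]+\one[y\in U_k],\qquad a_k(x,y):=g_k(x,y)-\delta^{-2}\one[x\in U_k]-\eps.
\]
Note that $\eta a_k\ge-1/2$.
We proceed in four steps.

\medskip\noindent\textbf{Step 1: Rounding one word.}
Given weights $\lambda$, let $u(x):=\sum_k\lambda_k\one[x\in U_k]$.
For $j\ge0$, let $Q_j$ be the distribution that Definition~\ref{def:rate} provides for $A_j:=\{y\in\cX:u(y)<(j+1)\delta\}$.
If $A_j$ is empty, let $Q_j$ be any distribution on $\cX$.
Put $Q_\lambda:=\sum_{j\ge0}(1-\delta)\delta^jQ_j$.

Fix $x\in\cX$ and let $j=\lfloor u(x)/\delta\rfloor$.
Then $x\in A_j$, and $u(y)\le u(x)+\delta$ for all $y\in A_j$.
Hence
\[
\EE_{y\sim Q_\lambda}e^{-\sum_k\lambda_ka_k(x,y)}\ge(1-\delta)\delta^j\exp\big(-R-\delta+(\delta^{-2}-1)u(x)\big)\ge e^{-R-3\delta}.
\]
The last inequality uses $1-\delta\ge e^{-2\delta}$ and $j\ln(1/\delta)\le(\delta^{-2}-\delta^{-1})u(x)$.
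Let $P_\lambda(y\mid x)$ be proportional to $Q_\lambda(y)e^{-\sum_k\lambda_ka_k(x,y)}$.
The expectation above is its normalizing constant, so
\begin{equation}\label{eq:oneshot}
\KL\big(P_\lambda(\cdot\mid x)\,\|\,Q_\lambda\big)+\sum_k\lambda_k\,\EE_{y\sim P_\lambda(\cdot\mid x)}a_k(x,y)\le R+3\delta.
\end{equation}

\medskip\noindent\textbf{Step 2: Rounding all words.}
Start from $\lambda^0_k=1/N$.
For $i=1,\dots,n$, draw $y_i\sim P_{\lambda^{i-1}}(\cdot\mid x_i)$.
Then, independently and with probability $T/n$, \emph{reveal} $x_i$ and set
\[
\lambda^i_k=\lambda_k^{i-1}\big(1+\eta a_k(x_i,y_i)\big).
\]
If $x_i$ is not revealed, set $\lambda^i=\lambda^{i-1}$.
The weights stay positive, and we do not normalize them.

Let $S_i=\sum_k\lambda_k^i$, and let $\KL_i$ be the divergence in \eqref{eq:oneshot} at step $i$.
By \eqref{eq:oneshot}, the conditional expectation of $S_i-S_{i-1}$ given the past is at most $\frac tn(R+3\delta-\KL_i)$.
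Summing gives $\EE S_n+\frac tn\sum_i\EE\KL_i\le1+t(R+3\delta)$.
Both terms on the left are nonnegative and $t\ge1/\delta$, so
\begin{equation}\label{eq:potential}
\EE S_n\le1+t(R+1),\qquad\sum_i\EE\KL_i\le n(R+4\delta).
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding the flip rate.}
Let $\psi(a)=a/(1+\eta a)$.
Conditionally on the past and on $y_i$, the mean of $\lambda_k^{i-1}/\lambda_k^i$ is
\[
1-\tfrac tn\psi(a_k(x_i,y_i))\le\exp\big(-\tfrac tn\psi(a_k(x_i,y_i))\big).
\]
Therefore the variable
\[
V_k:=\frac{\lambda_k^0}{\lambda_k^n}\exp\Big(\frac tn\sum_i\psi(a_k(x_i,y_i))\Big)
\]
has mean at most $1$.
By Markov's inequality and \eqref{eq:potential}, with probability at least $1-\zeta$ we have both $\sum_kV_k\le2N/\zeta$ and $S_n\le2(1+t(R+1))/\zeta$.
On this event, every $k$ satisfies
\begin{equation}\label{eq:psi}
\frac1n\sum_i\psi(a_k(x_i,y_i))\le\frac{\ln(NV_kS_n)}t\le\frac1t\ln\frac{4N^2(1+t(R+1))}{\zeta^2}\le\delta\eps,
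\end{equation}
by the choice of $t$.

Next, $\psi(a_k)\ge a_k-2\eta a_k^2$, and $a_k^2\le2g_k+2\delta^{-4}\one[x\in U_k]+2\eps$.
Together these give
\[
\psi(a_k)\ge(1-\delta^2)g_k-2\delta^{-2}\one[x\in U_k]-(1+\delta^2)\eps.
\]
Suppose that the system is $\delta^3\eps$-fine for $X$.
Then \eqref{eq:psi} yields $\frac1n\sum_ig_k(x_i,y_i)\le\frac{1+3\delta+\delta^2}{1-\delta^2}\eps$.
If $f$ agrees with $f_k$ outside $U_k$, then $\one[f(x)\ne f(y)]\le g_k(x,y)+\one[x\in U_k]$.
So, with probability at least $1-\zeta$, the matrix $Y$ with rows $y_i$ satisfies
\[
\Phi_\cF(X,Y)\le\Big(\frac{1+3\delta+\delta^2}{1-\delta^2}+\delta^3\Big)\eps\le(1+4\delta)\eps.
\]
Let $G_X$ be the event that $\Phi_\cF(X,Y)\le(1+4\delta)\eps$.

\medskip\noindent\textbf{Step 4: Building the codebook.}
Let $\mathbb P_X$ be the law of the transcript, which consists of the $y_i$, the coin flips, and the revealed words.
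The weights are a function of the transcript.
Define a second law $\mathbb Q$ on transcripts, which does not depend on $X$.
It draws $y_i$ from $Q_{\lambda^{i-1}}$, flips the same kind of coins, draws each revealed word uniformly from $\cX$, and updates the weights by the same rule.
By the chain rule and \eqref{eq:potential},
\[
\KL(\mathbb P_X\|\mathbb Q)\le n(R+4\delta)+T\ln|\cX|.
\]
Since $1/\mathbb P_X(G_X)\le1+2\zeta$, inequality \eqref{eq:dpi} gives
\[
\ln\frac1{\mathbb Q(G_X)}\le\Lambda:=n(R+6\delta)+2T\ln|\cX|+1.
\]
Draw $\lceil e^\Lambda(n\ln|\cX|+1)\rceil$ independent transcripts from $\mathbb Q$, and let $\mathcal Y$ consist of their matrices $Y$.
For a given $X$, none of them lies in $G_X$ with probability less than $|\cX|^{-n}$.
Hence one choice of $\mathcal Y$ works for all $X$ for which the system is $\delta^3\eps$-fine.
The size bound follows from $\ln n\le\delta n+\ln(1/\delta)$.
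\end{proof}

\subsection{Completing the Proof}
Let $\delta_0=\delta/20$, $\eps_0=\eps/(1+4\delta_0)$ and $\beta=\delta_0^3\eps_0$.
The encoder first writes a tuple $Z$ of rows whose bracket system in Lemma~\ref{lem:brackets} is $\beta$-fine for $X$.
This takes $mpd$ bits.
Lemmas~\ref{lem:prior} and~\ref{lem:coding}, with parameters $\eps_0$ and $\delta_0$, give a set $\mathcal Y$ that depends only on $Z$.
The encoder then writes the index of some $Y\in\mathcal Y$ with $\Phi(X,Y)\le\eps$.

We have $R_d(\eps_0)+7\delta_0\le R_d(\eps)+11\delta_0d\le R_d(\eps)+\delta d\ln2$, which gives the first term of the theorem.
Since $\ln N=O(d\ln\frac{pd}{\eps\delta})$, all remaining bits are covered by the second term.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Step 1: A counting bound.}
Consider a distribution $\mu$ on $\cX$ and halfspaces $f_t$ with weights $\lambda_t$ of total $s$.
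Let $\nu$ give probability $\lambda_t/s$ to $f_t$.
For a label string $y$, put
\[
\Delta(x,y):=\sum_t\lambda_t\one[f_t(x)\ne y_t],\qquad\rho:=\max_y\EE_{x\sim\mu}e^{-\Delta(x,y)}.
\]
Suppose that the table of predictions $(\hat y_1,\dots,\hat y_n)$ always lies in a fixed set $\mathcal Y$ and has average error at most $\eps$.
Jensen's inequality and the independence of the rows give
\[
e^{-ns\eps}\le\EE\,e^{-\sum_i\Delta(x_i,\hat y_i)}\le\sum_{(y_i)\in\mathcal Y}\ \prod_i\EE\,e^{-\Delta(x_i,y_i)}\le|\mathcal Y|\rho^n.
\]
Thus $\ln|\mathcal Y|\ge n(-\ln\rho-s\eps)$.
Without retraining, $|\mathcal Y|\le2^B$.
With retraining, Sauer's lemma multiplies this by at most $(n+1)^v$ for each task.
It remains to construct an example in which $-\ln\rho-s\eps$ is large.

Split the $d$ coordinates into blocks with sizes in $[r,2r)$.
We make the blocks independent under $\mu$, and let each task read a single block.
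Then $-\ln\rho-s\eps$ is additive over the blocks.
Since $c_m$ increases with $m$, it suffices to obtain $m\ln(c_m/\eps)-O(m\sqrt\eps\ln\frac1\eps)$ from a block of size $m$, using at most $8m\eps^{-3/2}$ tasks.

\medskip\noindent\textbf{Step 2: Words as polynomials.}
Let $k=\lceil\eps^{-1/2}\rceil$, so that $2\le k\le2\eps^{-1/2}$.
Divide the positions $1,\dots,mk^3$ into $mk$ consecutive cells of length $k^2$.
Choose a uniformly random set $S$ of $m$ cells and a uniformly random position in each of them.
Call these positions the roots $t_1,\dots,t_m$.

The block $(x^{(1)},\dots,x^{(m)})$ consists of the elementary symmetric polynomials of the numbers $2t_j-1$.
These are nonnegative integers smaller than $\prod_j2t_j\le(2mk^3)^m$.
They fit in $p$ bits, because $m\log(2mk^3)\le2r\log(32r\eps^{-3/2})\le13r\log(r/\eps)$.

For each position $t$, define the halfspace
\[
f_t(x):=\one\Big[(2t)^m+\sum_{i=1}^m(-1)^ix^{(i)}(2t)^{m-i}\ge0\Big].
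\]
The expression in brackets equals $\prod_j(2t-2t_j+1)$.
So $f_t(x)=1$ exactly when the number of roots larger than $t$ is even.
Call the last position of each cell a \emph{guard}.
Give the guards weight $2\ln k$, and give all other positions weight $\alpha:=1/(k^3\eps)\le1/k$.
Then $s\eps\le m+2m\eps k\ln k$.

\medskip\noindent\textbf{Step 3: Bounding $\rho$.}
Fix a label string $y$ and a set $S$.
The labels inside a cell of $S$ depend only on the root in that cell.
Moving this root by $j$ places changes exactly $j$ labels, none of them at a guard.
Hence at most $2j+1$ choices of the root have $j$ or fewer non-guard disagreements with $y$ in that cell.
The sum of $e^{-\alpha\cdot\#\text{disagreements}}$ over the choices of the root is therefore at most $1+2\sum_{j\ge1}e^{-\alpha j}\le1+2/\alpha$.

The guard labels depend only on $S$.
They also determine $S$, because $|S|=m$ is known.
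So the guard factors of $e^{-\Delta}$, summed over all $S$, total at most $(1+k^{-2})^{mk}\le e^{m/k}$.
We conclude that
\[
\rho\le\frac{e^{m/k}(1+2/\alpha)^m}{\binom{mk}{m}k^{2m}}.
\]
Now use $\binom{mk}m\ge(m(k-1))^m/m!$ and $1+2/\alpha\le2k^3\eps\,e^{1/(2k)}$ to obtain
\[
-\ln\rho-s\eps\ge\ln\frac{m^m}{m!}+m\ln\frac1{2e\eps}-m\Big(\ln\frac k{k-1}+\frac3{2k}+2\eps k\ln k\Big).
\]
The first two terms sum to $m\ln(c_m/\eps)$, and the last is $O(m\sqrt\eps\ln\frac1\eps)$.\qed

\subsection{Proof of Theorem~\ref{thm:overhead}}
Let $k=\lceil d/4\rceil$ and $m=\lfloor k/(16\eps)\rfloor$.
Then $2k\le m\le n/16$ and $m\ge d/(128\eps)$.
Draw $z_1,\dots,z_m$ independently and uniformly from $\cX$, and let $X$ contain $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ copies of each, in fixed positions.

An affine subspace of dimension $j$ contains at most $2^{pj}$ points of $\cX$.
So, for $k\ge2$, the probability that some $2k-1$ of the $z_j$ are affinely dependent is at most
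\[
m\binom m{2k-2}2^{-p(d-2k+3)}\le\frac d\eps\Big(\frac e\eps\Big)^d2^{-pd/2}\le\frac14.
\]
For $k=1$ this probability is zero.
Suppose that there is no such dependence and that $\Phi(X,\tX)\le\eps$.
We claim that the fraction $\pi$ of rows with $\tx_i\ne x_i$ is at most $1/4$.

Consider a row with $x_i=z_j\ne\tx_i$, and the sets $J\ni j$ with $|J|\le k$ and $\tx_i\in\aff(z_J)$.
By affine independence, these sets are closed under intersection.
If there are any, the smallest one contains an index $j'\ne j$, and then all of them contain $j'$.
For a uniformly random $k$-element set $J$, it follows that
\[
\Pr[j\in J,\ \tx_i\notin\aff(z_J)]\ge\frac km\Big(1-\frac{k-1}{m-1}\Big)\ge\frac k{2m}.
\]
Hence, for some $J$, at least $\pi nk/(2m)$ rows are moved off $\aff(z_J)$.
A generic affine function $\ell$ that vanishes on $\aff(z_J)$ is nonzero at all of these decoded rows.
One of the halfspaces $\one[\ell\ge0]$ and $\one[-\ell\ge0]$ flips at least half of them.
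Thus $\eps\ge\pi k/(4m)\ge4\pi\eps$, which proves the claim.

The expected fraction of changed rows is therefore at most $1/2$.
Estimate each $z_j$ by the decoded copy that has the smallest error probability.
These error probabilities average to at most $\frac12\cdot\frac{16}{15}<0.6$.
Fano's inequality and the independence of the $z_j$ give $B\ge m(0.4\,pd-1)\ge pd^2/(C\eps)$.\qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\textbf{Upper bounds.}
Suppose that any $m$ functions of $\cF$ produce at most $e^R(1+\eps)^m$ patterns on $\cX$.
By \eqref{eq:kernel}, $Q^TKQ$ is the probability that two independent samples from $Q$ have the same pattern on $J$.
Cauchy--Schwarz and Jensen's inequality give
\[
Q^TKQ\ge\frac{e^{-R}}{\EE(1+\eps)^{|J|}}=\frac{e^{-R}}{\prod_k(1+\eps(1-q_k))}\ge e^{-R-s\eps}.
\]
By \eqref{eq:energy}, $\cF$ has rate $R$ at level $\eps$.

In (a), inequality \eqref{eq:sauer} with $t=\eps$ allows $R=d^*\ln(1/\eps)$.

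In (b), consider $m$ networks.
On a region where the activation pattern of all earlier layers is fixed, the at most $mW$ units of the next layer have affine inputs.
So each of the $L$ layers multiplies the number of patterns by at most $t^{-d}e^{tmW}$, by \eqref{eq:sauer}.
Choosing $t=\ln(1+\eps)/(LW)\ge\eps/(2LW)$ allows $R=dL\ln(2LW/\eps)$.

In both cases we apply Lemma~\ref{lem:coding} with $\delta_0=\delta/20$ and $\eps_0=\eps/(1+4\delta_0)$.
The bracket system lists all $N$ restrictions, each with $U_k=\emptyset$.
For (b), we then let $n\to\infty$ and afterwards $\delta\to0$.

\medskip\noindent\textbf{Lower bounds.}
Fix $d^*$ functions that take all patterns.
Their values on the rows of $X$ can form any of the $2^{nd^*}$ binary tables.
One codeword can serve only the tables in a Hamming ball of radius $\eps nd^*$, which has at most $2^{nd^*h(\eps)}$ elements.
This proves the lower bound in (a).

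For (b), it suffices to show that $d^*\ge dM$, where $M=\min\{p,(L-1)\lfloor\log W\rfloor\}$.
Let $\phi(u)=1-|1-2u|$ on $[0,1]$.
The iterate $\phi^j$ has $2^j$ linear pieces, so one hidden layer computes it when $j\le\log W$.
By composition, $\cF$ contains functions that agree on $\cX$ with
\[
x\mapsto\one\big[\phi^j\big(2^{-p}(x^{(c)}+\tfrac12)\big)\ge\tfrac12\big],\qquad1\le c\le d,\quad0\le j<M.
\]
For fixed $c$, these are the Gray code of the $M$ leading bits of the coordinate $x^{(c)}$.
Together they take all $2^{dM}$ patterns.\qed

\section{Proofs of the Computational Results}\label{app:computation}
\subsection{Proof of Proposition~\ref{prop:efficient}}
Let $m=\lfloor d/\eps\rfloor$.
Each dictionary halfspace $\one[w^Ty\ge\theta]$ defines two constraints, $w^Ty\ge\theta$ and $w^Ty\le\theta-1$.
The integer vector $x$ satisfies exactly one of them.
Let $\tx$ be the point of minimum norm subject to the $m$ constraints that $x$ satisfies.

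By the KKT conditions and Carath\'eodory's theorem, some set of at most $d$ of these constraints has the same minimizer.
The encoder writes the index of this set, among $\sum_{j\le d}\binom{2m}j\le(2e/\eps)^d$ possibilities.
Encoding and decoding use linear and convex quadratic programming, so they take polynomial time.

Now draw $m+1$ tasks, and fix at most $d$ constraints that determine the minimizer subject to all $m+1$.
Leaving out any other task does not change the minimizer, so that task is predicted correctly.
By exchangeability, the error probability is at most $d/(m+1)\le\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}
Let $\eps=d^{-\gamma}$, $k=\lfloor d^{\gamma/4}\rfloor$ and $q=2^p$.
For a uniformly random $X$, let $\pi$ be the expected fraction of entries with $|\tX_{ij}-X_{ij}|\ge1/2$.
Rounding $\tX$ recovers all other entries, so Fano's inequality gives $B\ge nd(p-h(\pi)-\pi p)$.
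It therefore suffices to build an LWE distinguisher with advantage at least $\pi/2-o(1)$.

\medskip\noindent\textbf{The distinguisher.}
Given pairs $(a_i,b_i)_{i\le n}$ with entries in $\{0,\dots,q-1\}$, draw $t$ uniformly from $\{1,\dots,22k^2\}^k$ and set $b_i':=b_i+a_i^Tt\bmod q$.
Place the rows $(a_i,b_i')$ in a uniformly random ordered list of $k+1$ distinct columns of $X$.
Fill the other columns uniformly at random, and compute $\tX$.
Pick a uniformly random row $i$, and let $(v,v_0)\in\RR^k\times\RR$ be the restriction of $\tx_i-x_i$ to the chosen columns.
Accept if
\[
\|v\|_\infty\ge\tfrac12\qquad\text{and}\qquad|t^Tv-v_0|>5k^2\|v\|_\infty.
\]

\medskip\noindent\textbf{Case 1: Uniform pairs.}
Here $X$ is uniform and independent of $t$ and of the chosen columns.
Hence $\Pr[\|v\|_\infty\ge1/2]\ge\pi$, and $(v,v_0)$ is independent of $t$.
Condition on $(v,v_0)$ with $\|v\|_\infty\ge1/2$, and on all coordinates of $t$ except one where $|v_j|$ is largest.
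At most $10k^2+1\le11k^2$ values of that coordinate violate the second condition.
So the distinguisher accepts with probability at least $\pi/2$.

\medskip\noindent\textbf{Case 2: LWE pairs.}
Define the linear form $\ell(a,b'):=(s+t)^Ta-b'$ on the chosen columns.
Then $\ell(x_i)\equiv-e_i\pmod q$ and $|\ell(x_i)|\le24k^3q$.
So each $\ell(x_i)$ lies in an interval $[jq-k,\,jq+k]$ for some integer $j$ with $|j|\le25k^3$.
These intervals are defined by $O(k^3)$ halfspaces.

With probability $1-O(k^3\eps)-o(1)=1-o(1)$, none of these halfspaces flips at the chosen row.
In that case $\ell(\tx_i)$ lies in the same interval as $\ell(x_i)$, so $|(s+t)^Tv-v_0|\le2k$.
If also $\|v\|_\infty\ge1/2$, then $\|s\|_1\le k^2$ gives
\[
|t^Tv-v_0|\le2k+k^2\|v\|_\infty\le5k^2\|v\|_\infty.
\]
So the distinguisher accepts with probability $o(1)$.

\medskip
The LWE assumption now forces $\pi=o(1)$, and hence $B\ge(1-o(1))\,ndp$.\qed

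\end{document}
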